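# The price of not knowing the number of switches in the linear quadratic regulator with unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear quadratic regulator with fixed unknown dynamics, the optimal regret is of order $\sqrt T$, with no logarithmic factor. When the dynamics switch an unknown number $S$ of times, the best known upper-bound is $\sqrt{ST}\,\mathrm{polylog}(T)$, and Wang and Janson (2022) raised the prospect of removing that factor too. We prove that it cannot be removed, and that its smallest possible value is $(\log T)^{1/4+o(1)}$. More generally, we show that the Pareto-optimal regret guarantees, viewed as functions of $S$, form the one-parameter family
$$\sqrt{T\log\log T}\,\Big(g+\sqrt S+\frac{\min\{S,\log T\}}{g}\Big),\qquad 1\le g\le\sqrt{\log T}.$$
Our upper- and lower-bounds match up to a constant, except for $S$ between roughly $\log T$ and $\log^2T$, where they match up to $(\log\log T)^3$. The lower-bounds also hold for two-dimensional linear bandits and for dynamic pricing with linear demand. The proofs rest on (1) a covering argument showing that exploration cannot be fully shared between time scales, and (2) an algorithm that estimates how many switches it has missed.

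## 1 Introduction

A learning controller that runs for a long time will see its plant change, and it is rarely told how often. One would like a single algorithm that is rate-optimal if nothing changes and is also rate-optimal for whatever number of changes occurs. Such guarantees are known in bandits, reinforcement learning and control up to polylogarithmic factors, which can look like artifacts of union bounds. We show that in the linear quadratic regulator (LQR) part of this factor is a real price of adaptation, and we determine that price.

### 1.1 Problem statement

The system starts at $x_1=0$ and evolves as
$$x_{t+1}=A_tx_t+B_tu_t+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I_n),$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. The sequence $\Theta_t=[A_t,B_t]$ is fixed in advance and unknown. A *switch* is a round $t$ with $\Theta_{t+1}\ne\Theta_t$. An algorithm $U$ chooses $u_t$ from the observed history. It may randomize, and it may depend on the horizon $T$. Its cost and regret are
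$$\mathcal J(U,T)=\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad \mathcal R(U,T)=\mathcal J(U,T)-\mathcal J(U^*,T).$$
Here $Q,R\succ0$ are known, and $U^*$ is the optimal controller that knows $\Theta_1,\dots,\Theta_T$, driven by the same noise. We write $\mathcal R_S(U)$ for the supremum of $\mathbb E\,\mathcal R(U,T)$ over instances (defined in Section 1.3) with at most $S$ switches.

We ask which functions $S\mapsto\mathcal R_S(U)$ a single algorithm can attain. Theorem 2 shows that the optimal ones are
$$F_g(S):=\sqrt{T\log\log T}\,\Big(g+\sqrt S+\frac{\min\{S,\log T\}}{g}\Big),\qquad 1\le g\le\sqrt{\log T},\tag{1}$$
with the accuracy stated in the abstract. Three consequences stand out.

- An algorithm with $O_p(\sqrt T)$ regret on stationary systems has regret $\sqrt T(\log T)^{1-o(1)}$ on some system with fewer than $\log T$ switches. In this range its regret grows essentially like $S$ rather than $\sqrt S$.
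- The best guarantee of the form $f(T)\sqrt{(S+1)T}$ has $f(T)=(\log T)^{1/4+o(1)}$.
- Regret of order $\sqrt{(S+\log T)\,T\log\log T}$ is attainable without knowing $S$. For $S\ge\log T$ this rate is optimal even among algorithms that know $S$.

### 1.2 Related works

For stationary LQR, Simchowitz and Foster (2020) proved a $\sqrt T$ lower-bound, and Wang and Janson (2022) matched its rate with an $O_p(\sqrt T)$ upper-bound. The latter name non-stationary LQR as a setting where polylogarithmic factors might be removed next. The closest work in that setting is Luo, Gupta and Kolar (2021), who obtain $\sqrt{ST}\,\mathrm{polylog}(T)$ regret without knowing $S$. Madhusudanarao and Singh (2026) obtain logarithmic regret in self-tuning regulation for changes that can be detected passively. Gafni, Iyengar and Zeevi (2026) study tracking under multiple changes when observations are free.

Adaptation to $S$ up to logarithms is known for bandits and several reinforcement learning models (Auer, Gajane and Ortner, 2019; Chen et al., 2019; Wei and Luo, 2021). Pricing under changing demand is studied by Besbes and Zeevi (2011) and Keskin and Zeevi (2017). Obstacles to adaptation are known against adaptive adversaries (Marinov and Zimmert, 2021) and for variance-dependent benchmarks (Zhang, 2026). Ours arises for a parameter sequence fixed in advance and a fixed noise level. It is closer in spirit to the logarithmic price of adaptive estimation (Lepski, 1990).

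We borrow several tools.

- The lower-bound uses the perturbations of Simchowitz and Foster (2020), which leave the optimal closed loop unchanged. It also uses the second-moment method for sparse mixtures (Ingster, 1997) and the covering step of the dyadic maximal inequality.
- Restarting after random tests at many scales comes from Auer et al. (2019), Chen et al. (2019) and Luo et al. (2021). The last of these also falls back on stabilizing gains.
- Sampling faster when a change is suspected goes back at least to Assaf (1988).

### 1.3 Algorithm and assumptions

Fix a known compact set $\mathcal C$ of stabilizable pairs $[A,B]$, and known constants $\kappa\ge1$ and $\gamma\in(0,1)$.

**Assumption 1 (Stability).** All $\Theta_t$ lie in $\mathcal C$. The algorithm is given gains $K^0_t$ with $\|K_t^0\|\le\kappa$ and
$$\|(A_{t-1}+B_{t-1}K^0_{t-1})\cdots(A_s+B_sK_s^0)\|\le\kappa\gamma^{t-s}\quad\text{for all } s<t .$$

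An *instance* is a sequence $(\Theta_t,K_t^0)_{t\le T}$ satisfying Assumption 1. The displayed condition follows from the sequential strong stability assumed by Luo et al. (2021). Our lower-bounds also require that the class of instances not be degenerate.

**Assumption 2 (Richness).** There are a pair $\Theta^\circ=[A,B]$ with $A\neq0$, a gain $K^0$, and a neighborhood of $\Theta^\circ$ such that every sequence in that neighborhood, together with $K_t^0\equiv K^0$, is an instance.

This holds whenever $\mathcal C$ has an interior point and $\kappa,\gamma$ are large enough, because nearby stable matrices share a quadratic Lyapunov function.

For a stabilizable $\Theta=[A,B]$, let $P(\Theta)$ be the positive definite solution of the discrete algebraic Riccati equation, and let $K(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$. Both maps are analytic on the open set of stabilizable pairs (Delchamps, 1984), and hence Lipschitz on $\mathcal C$.

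We now describe the algorithm. Let $J$ be the smallest power of two that is at least $\log_2T$, and let $h=\lceil C_h\log J\rceil$. The constants $C_h$ and $C_x$ (used below) are sufficiently large and depend only on known quantities. The algorithm keeps an estimate $\hat\Theta\in\mathcal C$ and plays
$$u_t=\tilde K_tx_t+\eta_t\,1\{t\text{ is a probe}\},\qquad \eta_t\overset{iid}{\sim}\mathrm{Unif}\{-1,1\}^d .\tag{2}$$
Here $\tilde K_t=K(\hat\Theta)$, unless the following rule *falls back* to $\tilde K_t=K_t^0$.

**Safety rule.** Cut time into blocks of $J^2$ rounds. The *energy* of a set of rounds is the sum of $\|x_t\|^2$ over it. A block is *resting* if it follows an ordinary block whose energy exceeds $C_xJ^2$, and it is *ordinary* otherwise. Fall back throughout every resting block. In an ordinary block, fall back at round $t$ if the block's rounds strictly before $t$ have energy above $C_xJ^2$.

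**Tests.** For a set $\mathcal T$ of probe rounds, let $\mathrm{OLS}(\mathcal T)$ minimize $\sum_{t\in\mathcal T}\|x_{t+1}-A'x_t-B'u_t\|^2$ over $[A',B']$. Given a power of two $a$, the *scales* are $m=1,2,4,\dots,a$, and we put $k_m=1+\log_2(a/m)$. A test of scale $m$ occupies an interval of rounds, called its *slot*, and has two steps.

1. *Screen.* Probe on a set $\mathcal T_1$ of $mh$ rounds. Stop unless $\|\mathrm{OLS}(\mathcal T_1)-\hat\Theta\|>4/\sqrt m$.
2. *Confirm.* Probe on the set $\mathcal T_2$ of the last $mhk_m$ rounds of the slot. Raise an *alarm* at the end of the slot if $\|\mathrm{OLS}(\mathcal T_2)-\hat\Theta\|>2/\sqrt m$.

There are two kinds of test.

| kind | slot length | positions of $\mathcal T_1$ in the slot | probability that the test is run |
|---|---|---|---|
| grid test | $4mha$ | $2a,4a,\dots,2mha$ | $1$ |
| audit | $w_m=4h\min\{mJ,a\}$ | $2,4,\dots,2mh$ | $p_m=w_m/(4mhaJ)\le 1/a$ |

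An audit's coin is tossed independently when its slot begins. Tests run in parallel, and a round is a probe if any test asks for it.

> **Algorithm 1: Audited certainty equivalent control**
>
> **Require:** $g\in[1,\sqrt{\log T}]$. Set $N=g^2$ and let $\hat\Theta$ be any point of $\mathcal C$. Repeat the following *phase* until round $T$.
>
> 1. Let $a$ be the smallest power of two with $a\ge\max\{J^3,\sqrt{T/(Nh)}\}$.
> 2. *Estimate.* Probe for $4ah+1$ rounds. Set $\hat\Theta$ to a point of $\mathcal C$ nearest to the OLS estimate from the last $4ah$ of them.
> 3. *Monitor.* For each scale and each kind of test, cut the next $4a^2h$ rounds into consecutive slots. Run the tests until these rounds are over or an alarm is raised.
> 4. Increase $N$ by $1$, and by a further $J$ if an audit raised an alarm.

The counter $N$ is a running guess of the number of switches. A change too brief for the grid tests is caught by an audit with probability $O(1/J)$, so an audit alarm is counted as $J$ switches.

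We record three facts for later use.

- There are at most $J$ scales, and $\sum_m mk_m\le4a$.
- We have $mk_m\le\min\{mJ,a\}$. So $\mathcal T_1$ lies in the first half of its slot and $\mathcal T_2$ in the last quarter.
- Each $w_m$ divides $4ha$. So only another audit's alarm can interrupt an audit.

### 1.4 Notation

Matrix norms are operator norms, and $\mathcal F_t$ is the history up to and including the choice of $u_t$. We fix $\delta\in(0,1)$. The relations $\lesssim$ and $\gtrsim$, and the letters $c$ and $C$, hide positive constants. These may depend on $n,d,Q,R,\sigma,\delta$ and the objects in Assumptions 1 and 2, but never on $T$, $S$, $g$ or the algorithm $U$. Throughout, $T$ exceeds such a constant.

### 1.5 Outline

Section 2 proves the lower-bounds. Section 3 proves the upper-bound and combines the two. The appendices prove four supporting lemmas on Riccati equations, stability and least squares.

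## 2 Bounding the regret from below

The idea is as follows. A suitably chosen change of size $\theta$ that lasts $\Lambda/\theta^2$ rounds costs about $\Lambda$ if it is missed. The information gathered about it is $\Lambda$ times the local rate of exploration, whatever $\theta$ is. For small $\Lambda$, the change can therefore be noticed only on a stretch where exploration is well above average. To catch one of $s$ such changes, these stretches must occupy about a $1/s$ fraction of the time at every time scale. We show that the fractions add up across scales. If there are many more scales than $s$, exploration would have to be well above average most of the time, which is impossible.

We first reduce regret to a sum of squares. Let $K_t^*$ be the gains of $U^*$, and define
$$\mathcal D=\sum_{t=1}^T\|u_t-K_t^*x_t\|^2,\qquad \mathcal L=\sum_{t=1}^T\|u_t-K(\Theta_t)x_t\|^2 .$$

**Lemma 1.** On any instance with at most $S$ switches, $\sum_t\|K_t^*-K(\Theta_t)\|^2\lesssim1+S$. Moreover, every algorithm satisfies $\mathbb E\,\mathcal R(U,T)\lesssim1+\mathbb E\mathcal D$ and $\mathcal R(U,T)\ge c_0\mathcal L-Y$, where $c_0>0$ is a constant and $Y\ge0$ is a random variable with $\mathbb EY\lesssim1+S$.

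The proof is in Appendix A.1. Now take $\Theta^\circ=[A,B]$ from Assumption 2 and let $K=K(\Theta^\circ)$. For unit vectors $v_1\in\mathbb R^n$ and $v_2\in\mathbb R^d$ and scalars $\theta_t\in[0,\bar\theta]$, put
$$\Theta_t=\Theta^\circ+\theta_t\,\sigma v_1v_2^\top[-K,\ I_d],\qquad y_t=v_2^\top(u_t-Kx_t),\qquad \psi_t=v_2^\top(K(\Theta_t)-K)x_t .$$

**Lemma 2.** One can choose $v_1,v_2$ and $\bar\theta,c_1>0$ so that all these sequences are instances and every algorithm satisfies the following.

1. $\mathcal L\ge\sum_t(y_t-\psi_t)^2$, and $\psi_t=0$ whenever $\theta_t=0$.
2. If $\theta_t=\theta>0$ on a set $\mathcal I$ of rounds, then $\mathbb P\big(\sum_{t\in\mathcal I}\psi_t^2<c_1\theta^2|\mathcal I|\big)\le e^{-c_1(|\mathcal I|-2)}$.
3. Fix an interval $W$ and the values of $\theta_t$ before it. Let $\mathbb P_0$ be the law of the trajectory when $\theta_t=0$ on $W$. Up to the end of $W$, any other choice of $\theta_t$ on $W$ has likelihood ratio $\exp\sum_{t\in W}(\theta_ty_t\xi_t-\theta_t^2y_t^2/2)$. Here $\xi_t$ is $\mathcal F_{t+1}$-measurable and, under $\mathbb P_0$, standard normal given $\mathcal F_t$.

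The proof is in Appendix A.2. In the next two lemmas, the values of $\theta_t$ before $W$ are arbitrary and fixed. The first of them is the key step.

**Lemma 3.** Let $s,G,k$ be positive integers and $M=sG+1$. Let $\zeta,\Lambda>0$ and $r>1$. Let $W$ be an interval whose length $\ell$ is a multiple of $M^k$. Suppose that
$$\Lambda M^k/\ell\le\bar\theta^2,\qquad G\ge2se^\zeta,\qquad k>(200s)^{r/(r-1)}e^{r\zeta/2}.\tag{3}$$
Then every algorithm satisfies at least one of the following.

(a) $\mathbb P_0\big(\sum_{t\in W}y_t^2\ge\zeta\ell/(8\Lambda)\big)\ge1/3$.

(b) There is a union $\mathcal I\subset W$ of $s$ disjoint intervals of a common length $w\in[\ell/M^k,\ell/M]$ such that, when $\theta_t=\sqrt{\Lambda/w}\,1\{t\in\mathcal I\}$ on $W$, we have $\mathbb P\big(\sum_{t\in\mathcal I}y_t^2\le s\zeta w/\Lambda\big)\ge1/4$.

*Proof.* Assume that (b) fails. Call $W$ the cell of level $0$, and for $j=1,\dots,k$ split each cell of level $j-1$ into $M$ equal consecutive children of level $j$.

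A cell $I$ of level at least $1$ is *hot* if $\sum_{t\in I}y_t^2>\zeta|I|/\Lambda$. It is *shadowed* if its parent is shadowed or the sibling immediately before it is hot. The cell $W$ is not shadowed. Whether a cell is shadowed is thus determined before the cell begins. Let $\phi_j$ be the $\mathbb P_0$-expected fraction of level-$j$ cells that are shadowed. We will show that $\phi_k>1/2$.

*Step 1: stopped likelihood ratios.* Fix a level $j\ge1$. Let $w=\ell/M^j$ and $\theta=\sqrt{\Lambda/w}$. For a cell $I$ of this level and $t\in I$, put
$$\tilde y_t=y_t\,1\Big\{\theta^2\sum_{t'\in I,\,t'\le t}y_{t'}^2\le\zeta\Big\},\qquad Z_I=\exp\sum_{t\in I}\big(\theta\tilde y_t\xi_t-\theta^2\tilde y_t^2/2\big).$$
Since $\tilde y_t$ is $\mathcal F_t$-measurable and $\theta^2\sum_{t\in I}\tilde y_t^2\le\zeta$, for every $p\geq1$ we have
$$\mathbb E_0[Z_I\mid\mathcal F_{\min I}]=1,\qquad \mathbb E_0[Z_I^p\mid\mathcal F_{\min I}]\le e^{p(p-1)\zeta/2}.\tag{4}$$
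If $I$ is not hot, then $\tilde y_t=y_t$ on $I$.

Fix a cell $V$ of level $j-1$, and let $E_V$ be the event that $V$ is not shadowed. Divide its first $sG$ children into $s$ consecutive groups of size $G$, and pick a child $I_i$ from each group $i$. On the event that no $I_i$ is hot, $\prod_iZ_{I_i}$ is the likelihood ratio of the alternative in (b) with $\mathcal I=\bigcup_iI_i$. Since (b) fails, this event has probability below $1/4$ under that alternative. Also, $\mathbb E_0[1_{E_V}\prod_iZ_{I_i}]=\mathbb P_0(E_V)$ by (4). Hence
$$\mathbb P_0(E_V)-\tfrac14\le\mathbb E_0\Big[1_{E_V}1\{\text{some }I_i\text{ is hot}\}\prod_iZ_{I_i}\Big].\tag{5}$$

*Step 2: averaging over the picks.* Let $Y_i$ be the average of $Z_I$ over group $i$, and let $\bar Z_i=Y_1\cdots Y_i$ with $\bar Z_0=1$. Then $\bar Z_i$ is a $\mathbb P_0$-martingale. The variables $Z_I-1$ are martingale differences, so (4) bounds the conditional second moment of $Y_i$ by $1+e^\zeta/G$. Therefore $\mathbb E_0\bar Z_s^2\le e^{1/2}<2$. Stopping when $\bar Z_i$ first exceeds $32$ gives
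$$\mathbb E_0\big[\bar Z_s1\{\max_i\bar Z_i>32\}\big]\le\mathbb E_0\bar Z_s^2/32\le1/16 .$$
In (5), bound the indicator that some $I_i$ is hot by
$$1\{\max_i\bar Z_i>32\}+\sum_i1\{I_i\text{ is hot},\ \bar Z_{i-1}\le32\},$$
and average over all $G^s$ picks. In the $i$th term of the sum, the earlier factors average to $\bar Z_{i-1}\le32$, and the later factors integrate to $1$. This yields
$$\mathbb P_0(E_V)-\tfrac5{16}\le32s\cdot\frac1{sG}\sum_I\mathbb E_0\big[1_{E_V}1\{I\text{ is hot}\}Z_I\big],\tag{6}$$
where $I$ runs over the first $sG$ children of $V$.

*Step 3: each level adds new shadow.* Let $q_j$ be the average of $\mathbb P_0(E_V\cap\{I\text{ is hot}\})$ over all such pairs $(V,I)$. Average (6) over $V$, and apply Hölder's inequality with (4):
$$1-\phi_{j-1}-\tfrac5{16}\le32s\,q_j^{1-1/r}e^{(r-1)\zeta/2}.$$
If $\phi_{j-1}\le1/2$, this and (3) give $q_j\ge(200s)^{-r/(r-1)}e^{-r\zeta/2}>1/k$. By the definition of shadowing,
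$$\phi_j-\phi_{j-1}=\tfrac{M-1}{M}\,q_j\ge q_j/2 .$$
So $\phi_j$ grows by more than $1/(2k)$ per level until it exceeds $1/2$, and therefore $\phi_k>1/2$. It follows that, with $\mathbb P_0$-probability at least $1/3$, shadowed cells cover at least $\ell/4$ rounds.

*Step 4: covering.* The hot cells that are maximal under inclusion are disjoint. Every round in a shadowed cell lies in one of them or in the sibling just after one of them. So shadowed cells cover at most
$$2\sum_{I\text{ maximal hot}}|I|\le\frac{2\Lambda}{\zeta}\sum_{t\in W}y_t^2$$
rounds. Together with Step 3, this proves (a). ∎

**Lemma 4.** Let $W$ be an interval of sufficiently large length $\ell$. Let $\lambda=\log\ell$ and $\sqrt\ell/\lambda^2\le\Lambda\le\lambda\sqrt\ell$. Suppose that either
$$\text{(I)}\quad 1\le s\le\frac{10^{-5}\lambda}{\log\lambda},\ \ \zeta=\frac1{\log\lambda},\qquad\text{or}\qquad\text{(II)}\quad 1\le s\le\lambda^{1-\delta},\ \ \zeta=\frac{\delta^2}{4}\log\lambda .$$
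Then every algorithm satisfies at least one of the following.

(a) When $\theta_t=0$ on $W$, $\ \sum_{t\in W}(y_t-\psi_t)^2\ge\zeta\ell/(16\Lambda)$ with probability at least $1/5$.

(b) There are a union $\mathcal I\subset W$ of $s$ intervals and a $\theta\in(0,\bar\theta]$ such that, when $\theta_t=\theta\,1\{t\in\mathcal I\}$ on $W$, $\ \sum_{t\in\mathcal I}(y_t-\psi_t)^2\ge c_1s\Lambda/4$ with probability at least $1/5$.

*Proof.* Take $G=\lceil\lambda^5\rceil$ and $k=\lfloor\lambda/(30\log\lambda)\rfloor$. Then $\lambda^5\le M\le\lambda^7$ and $M^k\le\ell^{1/4}$. Shorten $W$, by less than half, so that its length is a multiple of $M^k$. The first two conditions in (3) hold for large $\ell$. We check the third.

- In case (I), take $r=1+\log\lambda$. The right side is at most $200e^2s<k$.
- In case (II), take $r=2/\delta$. The right side is at most $200^2\lambda^{1-\delta/2}\lambda^{\delta/4}<k$.

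Lemma 3(a) gives (a). Suppose instead that Lemma 3(b) holds. With probability at least $1/4$,
$$\sum_{t\in\mathcal I}y_t^2\le s\Lambda\,\frac{\zeta\ell}{M\Lambda^2}\le s\Lambda\,\frac\zeta\lambda\le\frac{c_1s\Lambda}4 .$$
By Lemma 2, $\sum_{t\in\mathcal I}\psi_t^2\ge c_1s\Lambda$ with probability $1-o(1)$. Now (b) follows from $(y-\psi)^2\ge\psi^2/2-y^2$. ∎

We can now state the main result of this section. Say that $U$ *incurs regret* $\rho$ on an instance if both $\mathbb E\,\mathcal R(U,T)>\rho$ and $\mathbb P(\mathcal R(U,T)>\rho)\ge1/6$. Define
$$\varphi(S)=\begin{cases}S\log\log T,& S\le(\log T)^{1-\delta},\\[3pt] \dfrac{\min\{S,\ \log T/\log\log T\}}{\log\log T},&\text{otherwise.}\end{cases}$$

**Theorem 1.** Under Assumptions 1 and 2, every algorithm $U$ satisfies the following.

1. Let $\sqrt T\le\rho\le\sqrt T\log T$ and $S\ge1$. Either $U$ incurs regret $\rho$ on the stationary instance $\Theta_t\equiv\Theta^\circ$, or it incurs regret $c\,T\varphi(S)/\rho$ on an instance with at most $S$ switches.
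2. $\mathcal R_S(U)\gtrsim\sqrt{ST\log\log T}$ for $1\le S\le T^{1-\delta}$.

*Proof.* We use two observations. First, the event in Lemma 4(b) is unaffected by the values of $\theta_t$ after $\mathcal I$. We may therefore keep $\theta_t=\theta$ from the last interval until round $T$, which saves one switch. Second, suppose that $\mathbb P(\mathcal L\ge x)\ge1/5$ on an instance with $S'$ switches, and that $x/(1+S')$ exceeds a large constant. Then Lemma 1 and Markov's inequality show that $U$ incurs regret $c_0x/6$ on that instance.

For part 1, apply Lemma 4 with $W=\{1,\dots,T\}$ and $\Lambda=c_0\zeta T/(96\rho)$. If $S\le(\log T)^{1-\delta}$, use (II) with $s=\lceil S/2\rceil$. Otherwise use (I) with the largest admissible $s\le\lceil S/2\rceil$. In both cases $\Lambda$ is in the permitted range and $s\zeta\gtrsim\varphi(S)$. Alternative (a) gives regret $\rho$ on the stationary instance. Alternative (b) gives regret $c_0c_1s\Lambda/24\gtrsim T\varphi(S)/\rho$ with at most $2s-1\le S$ switches.

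For part 2, take $\lceil S/2\rceil$ consecutive intervals of length $\ell=\lfloor T/\lceil S/2\rceil\rfloor$. Apply Lemma 4 to each in turn, using (II) with $s=1$ and $\Lambda=\sqrt{\zeta\ell}$, and fix $\theta_t$ on that interval according to an alternative that holds. Each interval contributes at least $c\sqrt{\zeta\ell}$ to $\mathbb E\mathcal L$, whatever is chosen later. By the first observation, at most $2\lceil S/2\rceil-1\le S$ switches are needed. Since $\zeta\gtrsim\log\log T$, Lemma 1 completes the proof. ∎

**Linear bandits and pricing.** Lemmas 3 and 4 use only the three properties in Lemma 2. The following two problems, each with standard normal observation noise, have those properties with $\bar\theta=1/2$ and with $\mathcal L$ equal to twice the pseudo-regret.

- *Linear bandit.* The action $u$ lies in the unit disc and has mean reward $u_1+\theta_tu_2$. Take $y=u_2$ and $\psi_t=\theta_t/\sqrt{1+\theta_t^2}$. The regret of $u$ is at least half its squared distance from the optimal action, and hence at least $(y-\psi_t)^2/2$.
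- *Pricing.* The mean demand at price $p\in[0,2]$ is $2-p+\theta_t(p-1)$. Take $y=p-1$ and $\psi_t=\theta_t/(2-2\theta_t)$. The lost revenue is $(1-\theta_t)(y-\psi_t)^2$.

So Theorem 1, and the lower-bounds deduced from it below, hold for the pseudo-regret in both problems.

## 3 Bounding the regret by $F_g(S)$

Our main result says that each curve (1) is attained, and that every algorithm is essentially dominated by one of them.

**Theorem 2.**

1. Under Assumption 1, Algorithm 1 with parameter $g$ satisfies $\mathcal R_S\lesssim F_g(S)+S\log^4T$ for all $S\ge0$. In particular, $\mathcal R_S\lesssim F_g(S)$ for $S\le T^{1-\delta}$.
2. Under Assumptions 1 and 2, for every algorithm $U$ there is a $g\in[1,\sqrt{\log T}]$ such that
$$\mathcal R_S(U)\gtrsim\frac{F_g(S)}{(\log\log T)^3}\qquad\text{for all }1\le S\le T^{1-\delta}.$$
The denominator can be omitted unless $(\log T)^{1-\delta}<S<\log^2T$.

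**Corollary 1.** Under Assumptions 1 and 2,
$$\frac{(\log T)^{1/4}}{(\log\log T)^{3/4}}\ \lesssim\ \inf_U\ \max_{0\le S\le T^{1-\delta}}\frac{\mathcal R_S(U)}{\sqrt{(S+1)T}}\ \lesssim\ (\log T)^{1/4}(\log\log T)^{1/2}.$$

The upper-bound needs three lemmas. Let $\hat\Theta_t$ be the estimate in force at round $t$, and let $e_t=\|\hat\Theta_t-\Theta_t\|$, which is bounded because $\mathcal C$ is compact. Let $\Phi$ be the number of phases begun by round $T$. Let $\mathcal E$ be the event that $\sum\|\varepsilon_t\|^2\le2n\sigma^2J^2$ in every block of the safety rule up to round $T$. The first lemma reduces control to tracking.

**Lemma 5.** Algorithm 1 satisfies $\mathbb E[\mathcal D1_{\mathcal E^c}]\lesssim1$. On $\mathcal E$, we have $\max_{t\le T}\|x_t\|\lesssim J$ and
$$\mathcal D\lesssim\sum_{t\le T}e_t^2+\#\{\text{probes up to round }T\}+J^2(1+S+\Phi).$$

The proof is in Appendix B.1. To bound the right side, we analyze a variant of the algorithm with two changes.

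- $\mathrm{OLS}(\mathcal T)$ is replaced by the true $\Theta_{\max\mathcal T}$ whenever $\max_{t\in\mathcal T}\|x_t\|>J^2$.
- The last phase runs to completion, with $\Theta_t=\Theta_T$ and $K_t^0=0$ for $t>T$.

On $\mathcal E$, the variant coincides with Algorithm 1 up to round $T$. It therefore suffices to bound the expected right side for the variant.

**Lemma 6.** Condition on $\mathcal F_{t_0}$, and fix a set $\mathcal T$ of $mhk$ rounds after $t_0$, where $m,k\ge1$ are integers. There is an event, called "$\mathcal T$ is unlucky", of conditional probability at most $J^{-5k}$, outside which the following holds in the variant. If all rounds of $\mathcal T$ are probes, $\hat\Theta_t=\hat\Theta_{t_0}$ on $\mathcal T$, and $\Theta_t$ equals a constant $\Theta$ on $\mathcal T$, then $\|\mathrm{OLS}(\mathcal T)-\Theta\|\le1/\sqrt m$.

The proof is in Appendix B.2. The next lemma is the core of the upper-bound. Parts 1 and 2 say that the counter $N$ does not grow much faster than the number of switches. Part 3 says that its growth nevertheless accounts for the loss.

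**Lemma 7.** Consider a phase of the variant with parameter $a$, and let $\mathbb E'$ and $\mathbb P'$ be conditional on the history at its start. Let $\tau$ be its number of monitoring rounds and $S'$ its number of switches. Let $\mathcal K$ be its number of probes plus the sum of $e_t^2$ over its rounds. Let $\pi$ be the $\mathbb P'$-probability that an audit raises an alarm. Then

1. $\mathbb P'(\text{an alarm is raised})\le\mathbb E'S'+CJ^{-5}$;
2. $J\pi\lesssim\mathbb E'S'+1/J$;
3. $\mathbb E'\mathcal K\lesssim ah(1+J\pi)+\mathbb E'\sqrt{hS'\tau}+hJ\,\mathbb E'S'$.

*Proof.* Once the estimation step is over, split the $4a^2h$ scheduled monitoring rounds into maximal *segments* on which $\Theta_t$ is constant. Each segment has a fixed error $e$. A slot is *steady* if it lies within one segment. A slot or segment is *begun* if monitoring is still under way in its first round.

For the two sets of a test, we apply Lemma 6 with $t_0$ equal to the first round of its slot. The test is *lucky* if neither set is unlucky. Given that the slot is begun and the test is run, luck fails with probability at most $2J^{-5}\le1/2$.

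For a test of scale $m$ that is run to the end of a steady slot with error $e$, the triangle inequality gives three facts.

- **(T1)** If it is lucky and $e^2>25/m$, it raises an alarm.
- **(T2)** If it is lucky and proceeds to confirmation, it raises an alarm.
- **(T3)** If $e^2\le1/m$ and $\mathcal T_2$ is not unlucky, it raises no alarm.

At scale $m$ there are $a/m$ grid slots, and at most $a/(mJ)$ audits are run in expectation. Since $2a/m=2^{k_m}$,
$$\mathbb P'(\text{some test that is run has an unlucky }\mathcal T_2)\le\sum_m2^{k_m}J^{-5k_m}\lesssim J^{-5}.\tag{7}$$

Call a segment *wrong* if $e^2>1/a$. Apply Lemma 6 to the estimation step with $m=4a$ and $k=1$. Projection onto $\mathcal C$ at most doubles the error. So the first segment is wrong only if the estimation step contains a switch or its set is unlucky.

For a segment with $e^2>25/a$, let $m(e)$ be the smallest scale $m$ with $e^2>25/m$. Since $e$ is bounded, $m(e)\lesssim1/e^2$.

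*Part 1.* Suppose that $S'=0$ and the estimation set is not unlucky. Then every completed slot is steady with $e^2\le1/a$. Now apply (T3) and (7).

*Part 2.* Let $X$ be the sum of $e_t^2$ over the monitoring rounds played in wrong segments. We first use the grid tests to show that
$$\mathbb E'X\lesssim ah\,(\mathbb E'S'+J^{-5}).\tag{8}$$
The expected number of wrong segments begun is at most $\mathbb E'S'+J^{-5}$. So it suffices to show that each contributes $O(ah)$ in expectation, given that it is begun.

If $e^2\le25/a$, the segment contributes at most $4a^2h\cdot25/a=100ah$. Otherwise, consider the grid slots of scale $m(e)$ that lie inside it. By (T1), each is begun with at most half the probability of the one before, so at most two are begun in expectation. At most two further slots of that scale meet the segment. Its expected contribution is thus at most $16m(e)ha\,e^2\lesssim ah$, which proves (8).

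Call an audit slot of scale $m$ *exposed* if it is not steady, or if it is steady with $e^2>1/m$. By (T3), (7) and the independence of the coins,
$$\pi\le CJ^{-5}+\mathbb E'\sum_{\text{exposed slots begun}}p_m .$$
At each scale, at most $S'+1$ begun slots are unfinished or not steady. These contribute at most $(S'+1)J/a$ to the sum. The other exposed slots are completed inside wrong segments. A segment with error $e$ in which $\tau_0$ rounds are played contributes at most
$$\sum_{m>1/e^2}\frac{\tau_0}{w_m}\,p_m=\sum_{m>1/e^2}\frac{\tau_0}{4mhaJ}\le\frac{\tau_0e^2}{2ahJ}.$$
Hence
$$J\pi\lesssim J^{-4}+\frac{(1+\mathbb E'S')J^2}{a}+\frac{\mathbb E'X}{ah}.$$
Part 2 follows from (8) and $a\ge J^3$.

*Part 3, tracking error.* The estimation step and the segments with $e^2\le25/a$ contribute $O(ah)$ to $\sum e_t^2$ in total. In every other segment, call the steady audit slots of scale $m(e)$ *sensitive*.

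Suppose a sensitive slot is begun and its audit is run and lucky. Only an audit alarm can interrupt it, so by (T1) the phase ends with an audit alarm during this slot or at its end. Sensitive slots are disjoint in time, so these events are mutually exclusive. Thus
$$\pi\ge\tfrac12\,\mathbb E'\sum_{\text{sensitive slots begun}}p_m .$$
A sensitive slot contributes at most $e^2w_m\lesssim w_m/m=4ahJp_m$ to $\sum e_t^2$. The rest of its segment has at most $2w_m$ rounds and contributes $O(hJ)$. At most $1+S'$ segments are begun, so
$$\mathbb E'\sum_{t\in\text{phase}}e_t^2\lesssim ah+ahJ\pi+hJ(1+\mathbb E'S').$$

*Part 3, probes.* Estimation uses $4ah+1$ probes. Grid tests of all scales screen only at monitoring rounds that are multiples of $2a$, so together they use at most $2ah$ screening probes. Audits use at most $\sum_m\frac{a}{mJ}\,mh\le ah$ screening probes in expectation. A confirmation of scale $m$ uses at most $mhk_m$ probes, and each confirmation falls into at least one of four classes.

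- *Tests that are not lucky.* Their expected cost is at most $\sum_m\frac{2a}m\cdot2J^{-5}\cdot mhk_m\lesssim ah$.
- *Lucky tests in steady slots.* By (T2), the phase is over by the end of the slot. So there is at most one such confirmation for each scale and kind, at a total cost of at most $8ah$.
- *Audits in slots that are not steady.* Their expected cost is at most $(1+\mathbb E'S')\sum_mp_m\,mhk_m\le4h(1+\mathbb E'S')$.
- *Grid tests in slots that are not steady.* At scale $m$, the number of these slots begun is at most $1+\min\{S',\tau/(4mha)\}\le1+\sqrt{S'\tau/(4mha)}$. Their cost is at most $4ah+\sqrt{hS'\tau}\sum_mk_m\sqrt{m/a}\lesssim ah+\sqrt{hS'\tau}$.

Adding these bounds and using $J\le a$ proves part 3. ∎

*Proof of Theorem 2, part 1.* Let $N_i$ be the counter at the start of phase $i$, and let $N_*=N_{\Phi+1}$ be its final value. If $\mathcal A$ phases end with an audit alarm, then $N_*=g^2+\Phi+J\mathcal A$.

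We first bound $\mathbb EN_*$ in terms of itself. A phase without an alarm lasts at least $4a^2h\ge4T/N_*$ rounds, so there are at most $1+N_*/4$ such phases. Sum parts 1 and 2 of Lemma 7 over the phases, using $\sum_iS_i'\le S$ and $\Phi\le N_*$. This gives
$$\mathbb EN_*\le g^2+1+CS+\Big(\frac14+\frac CJ\Big)\mathbb EN_* .$$
Since $\Phi\le T$, the expectation is finite, and therefore
$$\mathbb EN_*\lesssim g^2+S.\tag{9}$$

Next sum part 3 of Lemma 7. The last phase has length $O(T)$, so the Cauchy–Schwarz inequality gives $\sum_i\sqrt{S_i'\tau_i}\lesssim\sqrt{ST}$. Also $1+J\pi=\mathbb E'[N_{i+1}-N_i]$ and $a_ih\le2J^3h+2\sqrt{Th/N_i}$. Hence
$$\mathbb E\sum_i\mathcal K_i\lesssim\sqrt{Th}\;\mathbb E\sum_i\frac{N_{i+1}-N_i}{\sqrt{N_i}}+J^3h\,\mathbb EN_*+\sqrt{hST}+hJS.\tag{10}$$

Whenever $N_{i+1}\le3N_i$, the $i$th fraction is at most $3(\sqrt{N_{i+1}}-\sqrt{N_i})$. This condition can fail only at the first audit alarm, because afterwards $N_i>J$. That one fraction is at most $2J/g$. Moreover $J\,\mathbb P(\mathcal A\ge1)\le\min\{J,\mathbb EN_*\}$. By (9) and Jensen's inequality,
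$$\mathbb E\sum_i\frac{N_{i+1}-N_i}{\sqrt{N_i}}\lesssim\sqrt{g^2+S}+\frac{\min\{J,\,g^2+S\}}g\lesssim g+\sqrt S+\frac{\min\{S,J\}}g .$$
Insert this into (10) and apply Lemmas 5 and 1. Since $J\lesssim\log T$, $h\lesssim\log\log T$ and $J^3hg^2\lesssim\sqrt T$, the claim follows. ∎

*Proof of Theorem 2, part 2.* Let $g$ be the point of $[1,\sqrt{\log T}]$ nearest to $\mathcal R_0(U)/\sqrt{T\log\log T}$. Part 2 of Theorem 1 and the inequality $\mathcal R_S(U)\ge\mathcal R_0(U)$ account for the first two terms of $F_g(S)$. If $g=\sqrt{\log T}$ or $S\ge\log^2T$, the third term is at most the second, and we are done.

Otherwise $\mathcal R_0(U)\le\rho:=g\sqrt{T\log\log T}$, and part 1 of Theorem 1 gives
$$\mathcal R_S(U)\gtrsim\frac{\sqrt{T\log\log T}}{g}\cdot\frac{\varphi(S)}{\log\log T}.$$
The last fraction equals $S$ when $S\le(\log T)^{1-\delta}$. It is always at least $\min\{S,\log T\}/(\log\log T)^3$. ∎

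*Proof of Corollary 1.* For the upper-bound, take $g=(\log T)^{1/4}$ and use $\min\{S,\log T\}\le\sqrt{S\log T}$. For the lower-bound, apply part 1 of Theorem 1 with
$$\rho=\sqrt T\,(\log T)^{1/4}(\log\log T)^{-3/4},\qquad S=\lceil\log T/\log\log T\rceil .$$
These values satisfy $T\varphi(S)/\rho\gtrsim\rho\sqrt{S+1}$, so either alternative gives the claim. ∎

## 4 Discussion

The logarithmic factor in the regret of stationary LQR can be removed. In switching LQR with an unknown number of switches, part of it cannot. The obstruction lies between having no switches and having about $\log T$ of them, and the parameter $g$ decides which of the two cases pays for it. Its source is that exploration and estimation error both have quadratic cost, so changes of every size are equally expensive to guard against. The same structure explains why the lower-bounds hold in linear bandits and pricing.

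Several questions remain. We have not determined the exact power of $\log\log T$ in Corollary 1, nor tracked the dependence on $n$ and $d$. Algorithm 1 uses the horizon $T$. Our results also concern abrupt switches, and they leave open whether logarithms are needed in the $V^{2/5}T^{3/5}$ bound of Luo et al. (2021) for dynamics of total variation $V$.

## A Proofs from Section 2

### A.1 Proof of Lemma 1

Let $P_t^*$ solve the Riccati recursion with $P^*_{T+1}=0$. Put
$$M_t=R+B_t^\top P_{t+1}^*B_t,\qquad K_t^*=-M_t^{-1}B_t^\top P_{t+1}^*A_t,\qquad L_t^*=A_t+B_tK_t^* .$$
The quantity $x^\top P_t^*x$ is the least noiseless cost from state $x$ at round $t$. Comparison with the gains $K_t^0$ gives $Q\preceq P_t^*\preceq CI$ for $t\le T$. Also $L_t^{*\top}P_{t+1}^*L_t^*\preceq P_t^*-Q$. So products of consecutive $L_t^*$ decay geometrically, uniformly over instances. In particular, the states $x_t^*$ of $U^*$ satisfy $\mathbb E\|x_t^*\|^2\lesssim1$.

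Write $P=P(\Theta_t)$ and $L=A_t+B_tK(\Theta_t)$. The powers of $L$ decay geometrically for the same reason. Subtracting the two Riccati equations gives
$$P_t^*-P=L^\top(P_{t+1}^*-P)L_t^* .$$
Hence, if the dynamics are constant on $[t,t+k]\subset[1,T]$, then $\|K_t^*-K(\Theta_t)\|\lesssim\|P_{t+1}^*-P\|\lesssim e^{-ck}$. Summing over the at most $S+1$ intervals of constancy proves the first claim.

Let $\Delta_t=u_t-K_t^*x_t$ and $\tilde x_t=x_t-x_t^*$. Then $\tilde x_{t+1}=L_t^*\tilde x_t+B_t\Delta_t$. So $\tilde x_{t+1}$ is $\mathcal F_t$-measurable and $\sum_t\|\tilde x_t\|^2\lesssim\mathcal D$. Completing the square in each cost and telescoping gives
$$\mathcal R(U,T)=\sum_t\Delta_t^\top M_t\Delta_t+\mathcal M,\qquad \mathcal M=2\sum_t\varepsilon_t^\top P_{t+1}^*\tilde x_{t+1}.$$
The first sum lies between $c\mathcal D$ and $C\mathcal D$. The terms of $\mathcal M$ are conditionally centered Gaussian, with total conditional variance $\mathcal V\lesssim\mathcal D$.

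For $\mu>0$, the variables $\exp(\pm\mu\mathcal M-\mu^2\mathcal V/2)$ have mean one. So $Y_1=(|\mathcal M|-\mu\mathcal V/2)_+$ satisfies $\mathbb P(Y_1>y)\le2e^{-\mu y}$. Taking $\mu$ to be a small constant gives
$$c\mathcal D-Y_1\le\mathcal R(U,T)\le C\mathcal D+Y_1,\qquad \mathbb EY_1\lesssim1 .$$
Finally, $\mathcal L\lesssim\mathcal D+\sum_t\|K_t^*-K(\Theta_t)\|^2\|x_t^*\|^2$, and the last sum has expectation $O(1+S)$. ∎

### A.2 Proof of Lemma 2

Let $P=P(\Theta^\circ)$ and $L=A+BK$. Optimality of $K$ means that $RK+B^\top PL=0$. If $L=0$, then $K=0$ and so $A=0$, which is excluded. We can therefore choose a unit vector $v_1$ with $v_1^\top PL\ne0$. Let $v_2$ be any unit vector.

Let $P_\theta$ and $K_\theta$ be the Riccati solution and optimal gain of the system perturbed by $\theta$. The gain $K$ produces the closed loop $L$ for every $\theta$, so $P_\theta\preceq P$, with equality at $\theta=0$. The derivative of $P_\theta$ therefore vanishes at $0$. Differentiating the optimality condition then gives the formula of Simchowitz and Foster (2020):
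$$\frac{dK_\theta}{d\theta}\Big|_{\theta=0}=-\sigma(R+B^\top PB)^{-1}v_2v_1^\top PL .$$
Multiplying on the left by $v_2^\top$ gives a nonzero vector. So for small enough $\bar\theta$, Assumption 2 applies and $\|v_2^\top(K_\theta-K)\|\gtrsim\theta$ on $[0,\bar\theta]$.

Property 1 holds because $y_t-\psi_t=v_2^\top(u_t-K(\Theta_t)x_t)$.

For property 2, let $t\in\mathcal I$ with $t\ge2$. Given $\mathcal F_{t-1}$, the variable $\psi_t/\theta$ is Gaussian with variance at least some $c>0$. Hence
$$\mathbb E[e^{-\psi_t^2/\theta^2}\mid\mathcal F_{t-1}]\le(1+2c)^{-1/2}=:e^{-2c_1}.$$
Iterate this over $\mathcal I$ and apply Markov's inequality.

For property 3, note that $x_{t+1}=Ax_t+Bu_t+\sigma\theta_ty_tv_1+\varepsilon_t$. Take the ratio of the Gaussian transition densities, with $\xi_t=v_1^\top(x_{t+1}-Ax_t-Bu_t)/\sigma$. ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 5

Let $\beta$ be $J^2$ plus the largest value of $\sum\|\varepsilon_t\|^2$ over a block. Gains and probes are bounded, so we always have
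$$\|x_{t+1}\|^2\lesssim\|x_t\|^2+\beta.\tag{11}$$

Using $P(\Theta)$ as a Lyapunov function, choose $e_0>0$ so that the powers of $A+BK(\hat\Theta)$ decay at a uniform geometric rate whenever $\Theta,\hat\Theta\in\mathcal C$ and $\|\hat\Theta-\Theta\|\le e_0$. Call a block *clean* if $\Theta_t$ and $\hat\Theta_t$ are constant on it and $e_t\le e_0$.

Call a run of consecutive rounds within a block *stable* if all of them fall back, or if the block is clean and none of them does. By geometric decay, there is a constant $C_1$, independent of $C_x$, with the following two properties for a stable run that starts at state $x$.

- Its energy, including that of the next state, is at most $C_1(\|x\|^2+\beta)$.
- If the run is a whole block, the next state has squared norm at most $C_1(e^{-cJ^2}\|x\|^2+\beta)$.

*Every block has energy $O(\beta)$.* We show by induction that each ordinary block starts with $\|x\|^2\le C_2\beta$, for a large constant $C_2\ge2C_1$. In such a block, let $t$ be the last round that does not fall back. The rounds before $t$ have energy at most $C_xJ^2$. By (11) and the induction hypothesis, $\|x_t\|^2+\|x_{t+1}\|^2\lesssim\beta$. The remaining rounds form a stable run. So the block, together with the next state, has energy $O(\beta)$.

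If the next block is ordinary, then the present one has energy at most $C_xJ^2$. By (11), the next block starts with $\|x\|^2\le C(C_x+1)\beta\le C_2\beta$. If the next block is resting, it is a stable run. It then has energy $O(\beta)$ and, for large $T$, is followed by a state with $\|x\|^2\le2C_1\beta$. This completes the induction.

It follows that $\mathcal D\lesssim T\beta$. We have $\mathbb E\beta^2\lesssim T^2$, and the chi-squared tail bound gives $\mathbb P(\mathcal E^c)\le Te^{-cJ^2}$. The Cauchy–Schwarz inequality now yields $\mathbb E[\mathcal D1_{\mathcal E^c}]\lesssim1$. From here on we work on $\mathcal E$, where $\beta\le(1+2n\sigma^2)J^2$. In particular $\|x_t\|\lesssim J$.

*Few blocks fall back.* Take $C_x\ge C_1(2C_1+1)(1+2n\sigma^2)$. Call a block *calm* if the next block is ordinary and starts with $\|x\|^2\le2C_1\beta$. Resting blocks are calm, and so are clean ordinary blocks with energy at most $C_xJ^2$.

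In a clean block that follows a calm one, induction over its rounds shows that the energy stays at most $C_1(2C_1+1)\beta\le C_xJ^2$. Such a block never falls back and is calm.

Now suppose that blocks $i-2$, $i-1$ and $i$ are clean. Block $i-2$ is either calm or followed by a resting block. In both cases block $i-1$ is calm, so block $i$ never falls back.

*Conclusion.* By (2),
$$\mathcal D\lesssim\#\{\text{probes}\}+\sum_t\|\tilde K_t-K(\Theta_t)\|^2\|x_t\|^2+\sum_t\|K_t^*-K(\Theta_t)\|^2\|x_t\|^2 .$$
The last sum is $O(J^2(1+S))$ by Lemma 1. In the middle sum, a complete clean block without fallback contributes $O(e^2J^2)$, which is a constant times its share of $\sum_te_t^2$. Every other block contributes $O(J^2)$, and the number of such blocks is at most $3$ plus three times the number of complete blocks that are not clean. A complete block that is not clean contains a switch, contains a change of $\hat\Theta_t$, or has $\sum e_t^2>e_0^2J^2$. The stated bound follows. ∎

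### B.2 Proof of Lemma 6

We follow the small-ball approach of Simchowitz et al. (2018). For $t\in\mathcal T$, let $K_t'=K_t^0$ if the safety rule falls back at round $t$, and let $K_t'=K(\hat\Theta_{t_0})$ otherwise. This gain is bounded and $\mathcal F_{t-1}$-measurable. We regard $\eta_t$ as drawn at every round and included in $\mathcal F_t$. Whether or not $t$ is a probe, define
$$z_t=\begin{bmatrix}x_t\\K_t'x_t+\eta_t\end{bmatrix},\qquad \Gamma=\sum_{t\in\mathcal T}z_tz_t^\top .$$
Call $\mathcal T$ *unlucky* if $\max_{t\in\mathcal T}\|x_t\|\le J^2$ and either $\Gamma$ is singular or $\|(\sum_{t\in\mathcal T}\varepsilon_tz_t^\top)\Gamma^{-1}\|>1/\sqrt m$. Under the hypotheses of the lemma, the last matrix is the least squares error. It remains to bound the probability of this event.

*Lower-bound on the Gram matrix.* Fix a unit vector $\nu=(\nu_1,\nu_2)\in\mathbb R^{n+d}$. Given $\mathcal F_{t-1}$, the variable $\nu^\top z_t$ is a constant plus
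$$(\nu_1+K_t'^\top\nu_2)^\top\varepsilon_{t-1}+\nu_2^\top\eta_t .$$
This random part is symmetric, has variance bounded below by a positive constant, and has kurtosis at most $3$. The Paley–Zygmund inequality and symmetry give $\mathbb P(|\nu^\top z_t|\ge c\mid\mathcal F_{t-1})\ge1/24$. Hence $\mathbb E[e^{-(\nu^\top z_t)^2}\mid\mathcal F_{t-1}]\le e^{-8c_2}$ for some $c_2>0$, and so
$$\mathbb P(\nu^\top\Gamma\nu\le4c_2|\mathcal T|)\le e^{-4c_2|\mathcal T|}.$$

When $\max_{t\in\mathcal T}\|x_t\|\le J^2$, we have $\|\Gamma\|\lesssim J^4|\mathcal T|$. Take a union bound over a $J^{-3}$-net of the unit sphere. On this event we then have $\Gamma\succeq c_2|\mathcal T|I$, except with probability $(3J^3)^{n+d}e^{-4c_2hk}$. This is at most $J^{-5k}/2$ when $C_h$ is large.

*The noise term.* We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). It states that, for regressors $z_t$ determined before the conditionally $\sigma$-sub-Gaussian scalar noise $\varepsilon_{t,i}$, and for fixed $\mu>0$, with probability at least $1-\alpha$,
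$$\Big\|(\Gamma+\mu I)^{-1/2}\sum_t\varepsilon_{t,i}z_t\Big\|^2\le\sigma^2\big(\log\det(I+\Gamma/\mu)+2\log(1/\alpha)\big).$$
Apply it to each of the $n$ noise coordinates with $\mu=c_2|\mathcal T|$ and $\alpha=J^{-5k}/(2n)$. When $\mu I\preceq\Gamma$ and $\|\Gamma\|\lesssim J^4|\mathcal T|$, it gives
$$\Big\|\Big(\sum_t\varepsilon_tz_t^\top\Big)\Gamma^{-1}\Big\|^2\le\frac{Ck\log J}{|\mathcal T|}=\frac{C\log J}{mh},$$
where $C$ does not depend on $C_h$. This is at most $1/m$ when $C_h\ge C$. The two failure probabilities sum to at most $J^{-5k}$. ∎
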